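# Ratio Estimation under Label Shift in Distributed Learning: Linear Speedup and Minimax Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance-weighted distributed learning under label shift needs the ratio between the average test label distribution of $K$ nodes and each node's training label distribution. The error bound of Wu et al. (2025) covers one node, and it contains a complexity term and the training error of the predictor. We prove a bound for the aggregated ratio that has neither term and that decreases with $K$. Each node keeps its own, possibly miscalibrated, predictor and sends one vector. Suppose each node has $n$ unlabeled points, $N$ labeled points per class, and a confusion matrix with bounded row sums and singular values at least $\sigma$. Once $N\sigma^2\gtrsim\log K$, the squared error is $O((1/n+1/N)/(K\sigma^2))$. We show that this logarithmic threshold is optimal, and we determine the order of the minimax error exponent below it. In contrast, averaging nonnegative local estimates, such as those of Wu et al., has an error floor that does not depend on $K$.

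## 1 Introduction

Under label shift, class frequencies change between training and testing while the distribution of features within each class stays fixed. The standard correction reweights the training loss by the test-to-train label ratio. In a distributed system this ratio involves the test distributions of all nodes, none of which is observed with labels.

Wu et al. (2025) proposed Versatile Robust Label Shift (VRLS) estimation for this setting. Each node trains an entropy-regularized predictor and estimates its own ratio by maximum likelihood, and the estimates are aggregated. Their main theorem bounds the error at a single node. Applied node by node, it gives an error for the aggregate that does not shrink as nodes are added.

The obstacle is bias, which averaging does not reduce. We construct a local estimator with exponentially small bias and let the average absorb its variance. Our contributions are as follows.

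- We bound the error for the true aggregated ratio, in mean square and with high probability (Theorem 1, Corollary 1). The bound needs no calibration, no bounded parameter space and no Rademacher complexity. It gains a factor $K^{-1/2}$ over single-node bounds, and the class-conditional distributions may differ between nodes.
- We prove that a new estimator is needed: the average of nonnegative local estimates cannot have this gain (Proposition 1).
- We prove matching lower bounds, valid even for centralized procedures (Theorem 2). With $s=N\sigma^2$ and effective sample size $\kappa=K\sigma^2\min\{n,N\}$, the minimax risk for $s\le\log\kappa\le N$ is $\exp(-\Theta(s^{1/2}\log^{1/2}\kappa))$. For confusion matrices with positive spectrum it is $\exp(-\Theta(s^{1/4}\log^{3/4}\kappa))$. So the aggregate can be estimated consistently even when $N\sigma^2\to0$.

## 2 Density Ratio Estimation under Label Shift

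**Setting.** There are $m\ge2$ classes, and $\Delta_m$ is the probability simplex. Norms are Euclidean or operator norms unless marked otherwise. Node $k$ has class-conditional distributions $P_{k,y}$, a training label distribution $p_k$ and an unknown test label distribution $q_k$. As in Wu et al., $p_k$ is known. Its entries lie in $[p_{\min},p_{\max}]$ with $p_{\min}>0$.

The node holds a predictor $f_k:\mathcal X\to\Delta_m$, trained on separate data by any method. We condition on the predictors. The node also holds $N$ labeled points from each $P_{k,y}$ and $n$ unlabeled points from $\sum_yq_k(y)P_{k,y}$. All these points are independent.

The ratios needed for importance weighting are
$$r_k(y)=\frac{\bar q(y)}{p_k(y)},\qquad \bar q=\frac1K\sum_{j=1}^Kq_j .$$
These are the ratios of Wu et al. divided by $K$, which does not change the weighted risk minimizer. An estimate $\hat q$ gives $\hat r_k=\hat q/p_k$, and
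$$\max_k\|\hat r_k-r_k\|\le\|\hat q-\bar q\|/p_{\min}. \tag{1}$$
Equality holds for uniform $p_k$ with $p_{\min}=1/m$.

The *confusion matrix* $M_k$ has $y$-th column $\mathbb E_{X\sim P_{k,y}}f_k(X)$. Its columns lie in $\Delta_m$, and the mean prediction on the test data is $M_kq_k$.

**The bound of Wu et al.** Let $K=1$, and let $f^\star=f_{\theta^\star}$ minimize the regularized population loss. Assume bounded inputs and parameters, and $\mathbb E[f^\star f^{\star\top}]\succeq\mu I$. Their Theorem 5.1 states that, with probability $1-\delta$,
$$\|\hat r-r_{f^\star}\|\lesssim\frac1{\mu p_{\min}}\left(\frac{\mathrm{Rad}(\mathcal F)+B\sqrt{\log(4/\delta)}}{\sqrt n}+L\,\mathbb E\|\hat\theta-\theta^\star\|\right). \tag{2}$$
Here $\mathrm{Rad}(\mathcal F)$ is a Rademacher complexity, and $B$ and $L$ are a range and a Lipschitz constant of the log-likelihood. The center $r_{f^\star}$ is the population likelihood maximizer. It equals the true ratio when $f^\star$ is calibrated, but need not otherwise (Garg et al., 2020). The last line of their proof bounds the *square* of the left side; we compare with the stated form (2).

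**Other bounds.** Confusion-matrix methods need no calibration (Lipton et al., 2018; Azizzadenesheli et al., 2019). The closest finite-sample result is Theorem 1 of Dussap et al. (2023). For one node it gives squared error of order $\sigma^{-2}(1/n+1/N)\log(m/\delta)$, with an empirical version of $\sigma$. Applied to $\bar q$ through the triangle inequality, it gives no gain in $K$. We know of no earlier label shift bound that has such a gain with node-specific predictors. Appendix A discusses further work.

## 3 Local Estimation with Exponentially Small Bias

Each node solves $Mu=\hat b$ approximately, where $\hat b$ is its mean test prediction. It uses a stochastic heavy-ball iteration with a fresh estimate of $M$ in every multiplication. We omit the node index.

**Algorithm 1 (local estimate).** The inputs are a step size $\gamma$ and a damping rate $g$. Put $T=2\lfloor N/4\rfloor$ and $\beta=1-\gamma g$. If $N<4$, return the uniform distribution.

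1. Let $\hat b$ be the average of $f$ over the $n$ test points.
2. Form $2T$ disjoint groups of labeled points, each with one point per class. Each group gives a matrix whose $y$-th column is $f$ at its point of class $y$. Call these matrices $\hat M_t$ and $\hat M_t'$, for $0\le t<T$.
3. Starting from $u_0=w_0=0$, iterate
$$w_{t+1}=\beta w_t+\gamma(\hat b-\hat M_tu_t),\qquad
u_{t+1}=\begin{cases}u_t+\gamma\hat M_t'^{\top}w_{t+1}&\text{(version I)},\\ u_t+\gamma w_{t+1}&\text{(version II)}.\end{cases}$$
4. Return $\tilde q=\frac2T\sum_{t=T/2+1}^Tu_t$.

Given the predictions, this takes $O(nm+Nm^2)$ operations. The recursion is linear, so its mean follows the noiseless iteration and converges geometrically. Momentum keeps the mean convergent at step sizes for which the variance grows exponentially. We use such step sizes when labels are scarce and nodes are many.

## 4 Aggregation in the Multi-Node Environment

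**Algorithm 2 (aggregated ratio).**

1. Every node runs Algorithm 1 and sends $\tilde q_k\in\mathbb R^m$.
2. The server broadcasts the Euclidean projection $\hat q$ of $K^{-1}\sum_k\tilde q_k$ onto $\Delta_m$.
3. Node $k$ sets $\hat r_k=\hat q/p_k$.

No data point or predictor leaves its node. The local estimates can have negative entries, and the projection must come after the average.

**Proposition 1 (Nonnegative local estimates).** *Let $0<\sigma\le1/2$. There are class-conditional distributions and a predictor, common to all nodes, whose confusion matrix is symmetric with eigenvalues in $[\sigma,1]$, such that the following holds. If each node computes $\check q_k\in\mathbb R_+^m$ from its own data, then for all $K$, $n$ and $N$,*
$$\sup_{q_1,\dots,q_K}\mathbb E\Big\|\frac1K\sum_k\check q_k-\bar q\Big\|^2\ge\frac1{6400}\min\Big\{1,\frac1{\sigma^2n}\Big\}.$$
*This holds even if the nodes know the class-conditional distributions.*

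*Proof.* See Appendix D. ∎

The proposition covers VRLS with any regularization strength, maximum likelihood with any recalibration, and the estimator of Dussap et al.

## 5 Ratio Estimation Bounds and Minimax Rates

We use one of two assumptions, each with $0<\sigma\le1$.

**Assumption 1 (Invertibility).** Every $M_k$ has singular values at least $\sigma$ and row sums at most $\rho$.

Necessarily $\rho\ge1$. The choice $\rho=m$ is always valid, and $\rho=1$ is valid for doubly stochastic matrices.

**Assumption 2 (Positive spectrum).** Every $M_k$ equals $S_kD_kS_k^{-1}$, where $D_k$ is diagonal with entries in $[\sigma,1]$ and $\|S_k\|\|S_k^{-1}\|\le\omega$.

Assumption 2 covers two common cases.

- *Calibrated predictors.* Suppose $\mathbb E_{\rm tr}[e_Y\mid f]=f$ and $\mathbb E_{\rm tr}[ff^\top]\succeq\mu I$. Then $M\,\mathrm{diag}(p)=\mathbb E_{\rm tr}[ff^\top]$. Conjugating by $\mathrm{diag}(p)^{1/2}$ gives $\sigma=\mu/p_{\max}$ and $\omega=(p_{\max}/p_{\min})^{1/2}$.
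- *Binary predictors that beat chance.* Suppose $m=2$ and $\det M\ge\sigma$. The eigenvectors are $(1,-1)$ and a nonnegative vector, so $\omega=1+\sqrt2$ is valid.

Define
$$s=\frac{N\sigma^2}\rho,\qquad\kappa=K\min\{n\sigma^2,s\},\qquad\ell=\max\big\{s,\ \min\{N,\log(e+\kappa)\}\big\},$$
where we put $\rho=1$ under Assumption 2. The error exponent is
$$\Lambda=s^\alpha\ell^{1-\alpha},\qquad\alpha=\tfrac12\text{ under Assumption 1},\qquad\alpha=\tfrac14\text{ under Assumption 2}.$$
Note that $s\le\Lambda\le\ell$ and $1\le\ell\le N$.

**Theorem 1 (Aggregated Ratio Estimation Error).** *Run Algorithm 2 as follows.*

- *Under Assumption 1, use version I with $g=\sigma$ and $\gamma=\frac1{48}(\ell/(\rho N))^{1/2}$.*
- *Under Assumption 2, use version II with $g=\sqrt\sigma$ and $\gamma=\frac1{8\omega^2}(\ell/N)^{3/4}$.*

*Then for all $K,n,N\ge1$,*
$$p_{\min}^2\,\mathbb E\max_k\|\hat r_k-r_k\|^2\le\mathbb E\|\hat q-\bar q\|^2\le\mathcal E(n,N):=\frac C{K\sigma^2}\Big(\frac1n+\frac1N\Big)+Ce^{-c\Lambda}.$$
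*The constants $C,c>0$ are absolute under Assumption 1 and depend only on $\omega$ under Assumption 2.*

*Proof.* See Appendix B. ∎

A high-probability bound follows by repetition. Let $b=\lceil8\log(1/\delta)\rceil\le\min\{n,N\}$. Each node splits its data into $b$ blocks of equal size and sends one vector per block, so the server obtains $b$ aggregates. Around each aggregate, take the smallest ball that contains more than half of them. Return the aggregate whose ball is smallest.

**Corollary 1 (High-Probability Bound).**

*(a) Under either assumption, with probability at least $1-\delta$,*
$$\max_k\|\hat r_k-r_k\|\le6\,p_{\min}^{-1}\,\mathcal E(\lfloor n/b\rfloor,\lfloor N/b\rfloor)^{1/2}.$$

*(b) Suppose that at each node some calibrated $f_k^\star$ satisfies $\mathbb E_{\rm tr}[f_k^\star f_k^{\star\top}]\succeq\mu I$ and $\mathbb E_{\rm tr}\|f_k-f_k^\star\|\le\mu/2$. Then Assumption 1 holds with $\sigma=\mu/(2p_{\max})$ and $\rho=2p_{\max}/p_{\min}$. If $N\ge Cb\rho\sigma^{-2}\log(eK\rho)$, then with probability at least $1-\delta$,*
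$$\max_k\|\hat r_k-r_k\|\le\frac{C\,p_{\max}}{\mu p_{\min}}\sqrt{\frac{\log(e/\delta)}K\Big(\frac1n+\frac1N\Big)}, \tag{3}$$
*where $C$ is absolute.*

*Proof.* See Appendix D. ∎

Compared with (2), the bound (3) has no $\mathrm{Rad}(\mathcal F)$, $B$ or $L$, and it gains the factor $p_{\max}K^{-1/2}$. The predictor's error no longer adds to the bound. It only has to be below a fixed level, and the held-out labels contribute $N^{-1/2}$ in its place. For $K=1$ this order is already known for confusion-matrix methods; the new part is the dependence on $K$.

Wu et al. do not specify the distribution in their condition on $\mu$. If it is the test distribution, the training version holds with $\mu p_{\min}$ in place of $\mu$, because the density ratio is at most $1/p_{\min}$.

We next show that Theorem 1 is optimal. Let $\mathcal R$ be the minimax value of $\mathbb E\|\hat q-\bar q\|^2$ over all instances satisfying the assumption. The estimator may see all the data and all the predictors.

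**Theorem 2 (Lower Bound).** *Let $m\ge2$ and $0<\sigma\le1/2$. Consider Assumption 1 with $\rho=1$, or Assumption 2 with $\omega=1$. There are absolute constants $C,c>0$ such that for all $K,n,N\ge1$,*
$$\mathcal R\ge c\min\{1,1/\kappa\}+ce^{-C\Lambda}.$$
*The same bound holds when all nodes have the same class-conditional distributions, for estimators that use the inputs of node $k$ only through $f_k$.*

*Proof.* See Appendix C. ∎

Replacing $\rho$ by $1$ changes $s$, $\kappa$ and $\ell$ by at most a factor $\rho$. So for bounded $\rho$ or $\omega$ the two theorems match, up to constant factors and the constant in the exponent. Table 1 lists the regimes.

**Table 1.** Minimax risk up to constant factors, for $s=N\sigma^2$, $\kappa=K\sigma^2\min\{n,N\}\ge e$ and $\sigma\le1/2$.

| Regime | Assumption 1 | Assumption 2 |
|---|---|---|
| $s\ge C\log\kappa$ | $1/\kappa$ | $1/\kappa$ |
| $s\le\log\kappa\le N$ | $\exp(-\Theta(s^{1/2}\log^{1/2}\kappa))$ | $\exp(-\Theta(s^{1/4}\log^{3/4}\kappa))$ |
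| $N\le\log\kappa$ | $\exp(-\Theta(N\sigma))$ | $\exp(-\Theta(N\sqrt\sigma))$ |

**Corollary 2 (Thresholds).** *Fix $\rho$ or $\omega$. Let $\sigma\le1/2$ and $\kappa=K\sigma^2\min\{n,N\}\ge e$. Constants may depend on $\rho$ or $\omega$.*

*(a) If $N\sigma^2\ge C\log\kappa$, then $\mathcal R\asymp1/\kappa$. If $N\sigma^2\le c\log\kappa$, then $\mathcal R\ge c\kappa^{-1/2}$.*

*(b) Under Assumption 1, $\mathcal R\to0$ if and only if $\kappa$, $N\sigma^2\log\kappa$ and $N\sigma$ all tend to infinity. Under Assumption 2, the three quantities are $\kappa$, $N\sigma^2\log^3\kappa$ and $N\sqrt\sigma$.*

*Proof.* See Appendix D. ∎

When $\sigma^2\min\{n,N\}\ge1$, we have $K\le\kappa\le KN\sigma^2$. The threshold for linear speedup is then $N\asymp\sigma^{-2}\log K$.

## 6 Conclusions and Limitations

With local predictors and one round of communication, the aggregated ratio can be estimated at the rate $1/\kappa$ from logarithmically many labels per class and node. Below that threshold, the same algorithm attains the optimal order of the error exponent.

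The method needs held-out labels and a known value of $\sigma$, together with $\rho$ or $\omega$. It estimates the true ratio, and we make no claim about $r_{f^\star}$ when the two differ. We do not determine the constants in the exponents or the optimal dependence on large $\rho$ and $\omega$. If the nodes share both their class-conditional distributions and one predictor, they can pool confusion matrices, and Theorem 2 does not apply. We report no experiments.

## References

- N. I. Achieser. *Theory of Approximation*. Ungar, 1956.
- K. Azizzadenesheli, A. Liu, F. Yang, A. Anandkumar. Regularized learning for domain adaptation under label shifts. ICLR, 2019.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
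- M. Dereziński, M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS, 2019.
- B. Dussap, G. Blanchard, B.-E. Chérief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. arXiv:2306.04376, 2023.
- S. Garg, Y. Wu, S. Balakrishnan, Z. Lipton. A unified view of label shift estimation. NeurIPS, 2020.
- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Parallelizing stochastic gradient descent for least squares regression. *JMLR*, 2018.
- C. Lakshminarayanan, C. Szepesvári. Linear stochastic approximation: how far does constant step-size and iterate averaging go? AISTATS, 2018.
- A. Lecestre. Non-asymptotic analysis of label shift quantification: robustness and calibration. arXiv:2502.03174, revised 2026.
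- J. Lee, E. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- M. Li, K. Han, Y. Ma. From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802, 2026.
- Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. ICML, 2018.
- P. Mangold et al. SCAFFLSA: taming heterogeneity in federated linear stochastic approximation and TD learning. arXiv:2402.04114, 2024.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- R. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.
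- Q. Tian, X. Zhang, J. Zhao. ELSA: efficient label shift adaptation through the lens of semiparametric models. ICML, 2023.
- A. Vaz, R. Izbicki, R. Stern. Quantification under prior probability shift: the ratio estimator and its extensions. *JMLR*, 2019.
- R. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.
- Z. Wu, C. Choi, X. Cao, V. Cevher, A. Ramezani-Kebrya. Addressing label shift in distributed learning via entropy regularization. arXiv:2502.02544, 2025.
- Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

## Appendix A. Related Work

**Label shift.** Garg et al. (2020) and Lecestre (2026) bound the error of maximum likelihood, with an additive term for miscalibration or misspecification. Tian et al. (2023) give a semiparametric analysis, Vaz et al. (2019) a binary lower bound, and Li et al. (2026) finite-sample confidence regions. Compton et al. (2026) obtain optimal density estimation rates for mixtures with known components. Each of these works concerns one test population.

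**Bias in averaging.** Zhang et al. (2013) analyze the bias of one-shot averaging and reduce its polynomial order by subsampling. Dereziński and Mahoney (2019) correct inversion bias when all machines estimate the same matrix. Mangold et al. (2024) solve the averaged linear system of heterogeneous agents over many rounds. Our target is the average of the solutions of different systems.

**Techniques.** Algorithm 1 combines the momentum of Polyak (1964), a primal-dual update like that of Sutton et al. (2009), and tail averaging. The geometric decay of bias in constant-step linear recursions, and its use for model averaging, are known (Jain et al., 2018; Lakshminarayanan and Szepesvári, 2018). What we add is the choice of damping and step size, including steps that are unstable in mean square, and the proof that it is optimal.

The lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011). Related uses for many small binomial samples appear in Vinayak et al. (2019) and Lee and Kennedy (2026). The selection rule in Corollary 1 is due to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

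## Appendix B. Proof of Theorem 1

The first inequality is (1). Two points of $\Delta_m$ are at squared distance at most $2$, so the second is trivial for $\Lambda\le4$. Assume $\Lambda>4$. Then $N>4$ and $N/4\le T\le N/2$.

Fix a node and drop its index. Put $v=M^{-1}\hat b$ and $V=\mathbb E\|v\|^2$. Since $\mathbb E\hat b=Mq$ and $\mathbb E\|\hat b-Mq\|^2\le1/n$,
$$\mathbb Ev=q,\qquad\mathbb E\|v-q\|^2\le\frac C{\sigma^2n},\qquad V\le1+\frac C{\sigma^2n}.$$
Lemmas 2 and 3 below give a deterministic matrix $G$ and a random vector $\xi$ such that
$$\tilde q=(I-G)v+\xi,\qquad\|G\|\le Ce^{-c\Lambda},\qquad\mathbb E[\xi\mid v]=0,\qquad\mathbb E\|\xi\|^2\le CV\,\Gamma, \tag{4}$$
where
$$\Gamma=\begin{cases}1/(\sigma^2N)+e^{-c\Lambda}&\text{if }\ell=s,\\ e^{\ell/8}/s&\text{if }\ell>s.\end{cases}$$
So the bias of $\tilde q$ has norm at most $Ce^{-c\Lambda}$, and its total variance is at most $C/(\sigma^2n)+CV\Gamma$. The nodes are independent, and the projection does not increase the error. Hence
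$$\mathbb E\|\hat q-\bar q\|^2\le Ce^{-c\Lambda}+\frac C{K\sigma^2n}+\frac CK\Big(1+\frac1{\sigma^2n}\Big)\Gamma .$$

If $\ell=s$, then $\sigma^2N\ge s=\Lambda>4$. Thus $\Gamma\le2$, and the claim follows.

If $\ell>s$, then $4<\Lambda\le\ell\le\log(e+\kappa)$, so $\kappa\ge e^\ell/2$. Also $\Lambda>1$ gives $1/s\le\ell^3$. The last term is therefore at most
$$Ce^{\ell/8}\Big(\frac1{Ks}+\frac{\ell^3}{K\sigma^2n}\Big)\le\frac{C(1+\ell^3)e^{\ell/8}}\kappa\le Ce^{-\ell/2}\le Ce^{-\Lambda/2}.\qquad∎$$

For the lemmas, write $Z_t=\hat M_t-M$, $Z_t'=\hat M_t'-M$ and $d_t=u_t-v$. The columns of $Z_t$ are independent and centered, and each has second moment at most $1$. So for fixed $u$,
$$\mathbb E\|Z_tu\|^2\le\|u\|^2. \tag{5}$$

**Lemma 1 (Exact Contraction).** *Let $0<g\le\varsigma\le1/(4\gamma)$ and $\beta=1-\gamma g$. Define*
$$A_\varsigma=\begin{pmatrix}1-\gamma^2\varsigma^2&\beta\gamma\varsigma\\-\gamma\varsigma&\beta\end{pmatrix},\qquad\Phi_\varsigma(d,w)=d^2+\beta w^2+\Big(\frac g\varsigma-\gamma\varsigma\Big)dw .$$
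*For $z\in\mathbb R^2$, we have $\frac14\|z\|^2\le\Phi_\varsigma(z)\le\frac32\|z\|^2$ and $\Phi_\varsigma(A_\varsigma z)=\beta\,\Phi_\varsigma(z)$. In particular, both eigenvalues of $A_\varsigma$ have modulus $\sqrt\beta$.*

*Proof.* We have $3/4\le\beta<1$ and $|g/\varsigma-\gamma\varsigma|\le1$. With $|dw|\le(d^2+w^2)/2$, this gives the two bounds. Direct expansion shows that $\det A_\varsigma=\beta$ and $\gamma\varsigma\,\Phi_\varsigma(z)=\det[A_\varsigma z,\,z]$. The identity follows because determinants are multiplicative. Thus $A_\varsigma/\sqrt\beta$ is an isometry for a positive definite form, which gives the last claim. ∎

**Lemma 2 (Version I).** *Under Assumption 1, (4) holds with absolute constants.*

*Proof.* By Jensen's inequality, for fixed $w$,
$$\mathbb E\|\hat M_t'^\top w\|^2=\sum_y\mathbb E_{P_y}\langle f(X),w\rangle^2\le\sum_{i,y}M_{iy}w_i^2\le\rho\|w\|^2 .$$
Hence $\|M\|^2\le\rho$ and $\mathbb E\|Z_t'^\top w\|^2\le\rho\|w\|^2$. Also $\gamma^2\rho\le1/16$, since $\ell\le N$.

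*Step 1: the error recursion.* Put $z_t=(d_t,w_t)$ and $\bar w_t=\beta w_t-\gamma Md_t$. Then $z_0=(-v,0)$ and $z_{t+1}=Az_t+\eta_t$, where
$$Az_t=(d_t+\gamma M^\top\bar w_t,\ \bar w_t),\qquad\eta_t=(\gamma Z_t'^\top\bar w_t-\gamma^2\hat M_t'^\top Z_tu_t,\ -\gamma Z_tu_t).$$
Expand $d$ in the right singular vectors of $M$ and $w$ in the left ones. Then $A$ splits into blocks $A_\varsigma$, one for each singular value $\varsigma\in[\sigma,\sqrt\rho]$. Let $\|z\|_*^2$ be the sum of the corresponding forms $\Phi_\varsigma$. By Lemma 1,
$$\tfrac14\|z\|^2\le\|z\|_*^2\le\tfrac32\|z\|^2,\qquad\|Az\|_*^2=\beta\|z\|_*^2,\qquad\|z_0\|_*=\|v\| .$$

Let $\mathbb E_t$ condition on the test sample and on all matrices with index below $t$. Then $\mathbb E_t\eta_t=0$. The two terms in the first block of $\eta_t$ are orthogonal, since $Z_t$ is centered and independent of $\hat M_t'$. By (5),
$$\mathbb E_t\|\eta_t\|^2\le\gamma^2\rho\|\bar w_t\|^2+(\gamma^4\rho+\gamma^2)\|u_t\|^2\le4\gamma^2(\rho\|z_t\|^2+\|v\|^2).$$
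Here we used $\|\bar w_t\|^2\le\frac{17}{16}\|z_t\|^2$ and $\|u_t\|^2\le2\|z_t\|^2+2\|v\|^2$. With $a_t=\mathbb E\|z_t\|_*^2$, we obtain
$$a_0=V,\qquad a_{t+1}=\beta a_t+\mathbb E\|\eta_t\|_*^2,\qquad\mathbb E\|\eta_t\|_*^2\le24\gamma^2\rho\,a_t+6\gamma^2V. \tag{6}$$

*Step 2: averaging.* Unrolling the recursion gives
$$\frac2T\sum_{t=T/2+1}^Tz_t=\frac2T\sum_{t=T/2+1}^TA^tz_0+\frac2T\sum_{j=0}^{T-1}W_j\eta_j,\qquad W_j=\sum_{t=\max\{T/2,j\}+1}^TA^{t-1-j}.$$
Let $G$ be the upper left block of $\frac2T\sum_{t=T/2+1}^TA^t$, and let $\xi$ be the first block of the last sum. Then $\tilde q=(I-G)v+\xi$ and $\mathbb E[\xi\mid v]=0$. Since $\gamma\sigma T\ge\Lambda/192$, we have $\|G\|\le2\beta^{T/4}\le2e^{-\Lambda/768}$.

Since $1-\sqrt\beta\ge\gamma\sigma/2$, we also have $\|W_j\|_*\le2\beta^{(T/2-j)_+/2}/(\gamma\sigma)$. Orthogonality of martingale differences yields
$$\mathbb E\|\xi\|^2\le\frac{64}{T^2\gamma^2\sigma^2}\sum_{j=0}^{T-1}\beta^{(T/2-j)_+}\,\mathbb E\|\eta_j\|_*^2. \tag{7}$$

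*Step 3: the case $\ell=s$.* Here $\gamma=\sigma/(48\rho)$, so (6) gives $a_{t+1}\le(1-\gamma\sigma/2)a_t+6\gamma^2V$. Hence $a_t\le Ve^{-\gamma\sigma t/2}+V/(4\rho)$ and
$$\mathbb E\|\eta_j\|_*^2\le24\gamma^2V\big(\rho e^{-\gamma\sigma j/2}+\tfrac12\big).$$
Because $(T/2-j)_++j/2\ge T/4$, the bound (7) is at most $CV(1+\rho e^{-\gamma\sigma T/4})/(\sigma^2N)$. This is at most $CV\Gamma$, as $\rho/(\sigma^2N)=1/s\le1$.

*Step 4: the case $\ell>s$.* By (6), the sequence $a_t+V/(4\rho)$ starts at no more than $5V/4$ and grows by a factor of at most $1+24\gamma^2\rho$ per step. Since $24\gamma^2\rho T\le\ell/8$, we get $\mathbb E\|\eta_j\|_*^2\le30\gamma^2\rho Ve^{\ell/8}$. So (7) is at most $CVe^{\ell/8}/s$. ∎

**Lemma 3 (Version II).** *Under Assumption 2, (4) holds with constants depending only on $\omega$.*

*Proof.* Eliminating $w_t$ gives, with $d_{-1}=d_0=-v$,
$$d_{t+1}=\big((1+\beta)I-\gamma^2M\big)d_t-\beta d_{t-1}-\gamma^2Z_tu_t .$$
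Let the polynomials $F_t(\lambda)$ and $H_t(\lambda)$ solve $y_{t+1}=(1+\beta-\gamma^2\lambda)y_t-\beta y_{t-1}$, with $F_{-1}=F_0=1$, $H_0=0$ and $H_1=\gamma^2$. Then
$$u_t=(I-F_t(M))v-\sum_{j<t}H_{t-j}(M)Z_ju_j. \tag{8}$$

For $\lambda\in[\sigma,1]$, apply Lemma 1 with $\varsigma=\sqrt\lambda$ and $g=\sqrt\sigma$. The scalar recursion has the characteristic polynomial of $A_\varsigma$; call its roots $\zeta_1,\zeta_2$. Comparing initial values shows that
$$F_t(\lambda)=(A_\varsigma^t)_{11},\qquad H_t(\lambda)=\gamma^2\sum_{i=0}^{t-1}\zeta_1^i\zeta_2^{t-1-i}.$$
Lemma 1 and Assumption 2 therefore give
$$\|F_t(M)\|\le2\omega\beta^{t/2},\qquad\|H_t(M)\|\le\omega\gamma^2t\beta^{(t-1)/2}.$$

The terms in (8) are orthogonal. By (5), the moments $a_t=\mathbb E\|u_t\|^2$ satisfy
$$a_t\le9\omega^2V+\sum_{j<t}k_{t-j}a_j,\qquad k_t=\omega^2\gamma^4t^2\beta^{t-1}.$$
If $\vartheta\ge0$ and $\sum_{t\ge1}k_te^{-\vartheta t}\le1/2$, induction gives $a_t\le18\omega^2Ve^{\vartheta t}$. We verify this condition using $\sum_{t\ge1}t^2x^{t-1}\le2/(1-x)^3$.

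- If $\ell=s$, take $\vartheta=0$. The sum is at most $2\omega^2\gamma/\sigma^{3/2}=1/4$.
- If $\ell>s$, take $\vartheta=\ell/(4N)\le1/4$. The sum is at most $16\omega^2\gamma^4/\vartheta^3\le1/4$, and $\vartheta T\le\ell/8$.

Now average (8) over $T/2<t\le T$. Let $G$ be the average of the $F_t(M)$, and let $\xi$ be the average of the noise terms. Since $\gamma\sqrt\sigma\,T\ge\Lambda/(32\omega^2)$, we have $\|G\|\le2\omega\beta^{T/4}\le Ce^{-c\Lambda}$. Finally,
$$\sum_{t\ge1}\|H_t(M)\|\le\frac{\omega\gamma^2}{(1-\sqrt\beta)^2}\le\frac{4\omega}\sigma .$$
Orthogonality and (5) give
$$\mathbb E\|\xi\|^2\le\frac4{T^2}\cdot\frac{16\omega^2}{\sigma^2}\sum_{j<T}a_j\le\frac{CVe^{\vartheta T}}{\sigma^2N}\le CV\Gamma.\qquad∎$$

## Appendix C. Proof of Theorem 2

Here $s=N\sigma^2$. We use Le Cam's bound in the following form. If two laws have Kullback–Leibler divergence at most $1/2$, and are assigned real targets at distance $D$, then every estimator has mean squared error at least $D^2/8$ under one of them.

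**The family.** Let $\mathcal X=\{1,\dots,m\}$, and let the predictor send $i$ to the basis vector $e_i$. For $x,\theta\in[-1,1]$, set
$$M_x=\frac12\begin{pmatrix}1+x&1-x\\1-x&1+x\end{pmatrix}\oplus I_{m-2},\qquad q_\theta=\Big(\frac{1+\theta}2,\frac{1-\theta}2,0,\dots,0\Big). \tag{9}$$
The columns of $M_x$ are the class-conditional distributions. Assumption 1 holds with $\rho=1$ if $|x|\ge\sigma$. Assumption 2 holds with $\omega=1$ if $x\ge\sigma$.

A node's labeled data are equivalent to $2N$ independent signs with mean $x$. Its test data are equivalent to $n$ independent signs with mean $x\theta$. Let $\mathcal R'$ be the minimax risk for $\bar\theta=K^{-1}\sum_k\theta_k$. Since $\bar\theta=\bar q(1)-\bar q(2)$, we have $\mathcal R\ge\mathcal R'/2$.

**The parametric term.** The divergence between signs with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$. Give all nodes the same parameters $(x,\theta)$, and make two comparisons.

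- Compare $(\sigma,t)$ with $(\sigma,0)$, where $t=\min\{1,1/(2\sigma\sqrt{Kn})\}$. The divergence is at most $Kn\sigma^2t^2\le1/4$.
- Compare $(\sigma(1+t),1/(1+t))$ with $(\sigma,1)$, where $t=\min\{1,1/(4\sigma\sqrt{KN})\}$. The test laws agree, and the divergence is at most $\frac83KN\sigma^2t^2\le1/6$.

In each case the targets differ by at least $t/2$. Hence
$$\mathcal R'\ge c\min\{1,1/\kappa\}. \tag{10}$$

**Two priors.** Write $\log_+=\max\{\log,0\}$, and choose
$$J=\big\lceil100\min\{N,\ \ell+\log_+(1/s)\}\big\rceil,\qquad h=\min\Big\{1,\sqrt{J/(25N)}\Big\}.$$
Since $100\ell\le J\le100N$ and $\ell\ge s$, we have $h\ge2\sigma$ and $\sigma/h\le10\sqrt{s/J}$.

Let $S=\{x:\sigma\le|x|\le h\}$ under Assumption 1, and $S=[\sigma,h]$ under Assumption 2. Lemma 4 below gives a signed measure $\nu$ on $S$, of total variation $1$, such that $\int x^j\,d\nu=0$ for $0\le j<J$ and
$$D:=\int\frac\sigma x\,d\nu\ge\frac14\exp\big(-70s^\alpha J^{1-\alpha}\big)\ge ce^{-C\Lambda}. \tag{11}$$
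The last step uses $J\le101(\ell+\log_+(1/s))$ and the boundedness of $s^\alpha(\log_+(1/s))^{1-\alpha}$.

Let $\pi=|\nu|$. Under the prior indexed by $\pm$, the nodes are drawn independently as follows. Draw $x\sim\pi$. Then draw a sign $\epsilon$ with conditional mean $\pm\frac12\frac{d\nu}{d\pi}(x)$, and put $\theta=\epsilon\sigma/x$. Thus $\bar\theta$ has prior mean $\pm D/2$ and prior variance at most $1/K$. The test signs have mean $\epsilon\sigma$, which does not involve $x$.

**The data laws are close.** Let $U_x$ be the probability mass function of $2N$ signs with mean $x$. Put $U_\nu=\int U_x\,d\nu$ and $U_\pi=\int U_x\,d\pi$. Let $Q_\pm$ be the mass function of $n$ signs with mean $\pm\sigma$, and let $\bar Q=(Q_++Q_-)/2$. The data of one node have law
$$\mathbb P_\pm=U_\pi\otimes\bar Q\ \pm\ \tfrac14\,U_\nu\otimes(Q_+-Q_-).$$
Since $|U_\nu|\le U_\pi$ and $|Q_+-Q_-|\le2\bar Q$, we have $\mathbb P_-\ge\frac12U_\pi\otimes\bar Q$. Therefore
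$$\chi^2(\mathbb P_+\|\mathbb P_-)\le2\sum\frac{U_\nu^2}{U_\pi}\sum\frac{(Q_+-Q_-)^2}{4\bar Q}\le2\|U_\nu\|_1\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2 .$$
The last sum equals $2(1-(1-\sigma^2)^{n/2})$, which is at most $2\min\{1,n\sigma^2\}$.

At a sign vector $(\tau_i)$, we have $U_x/U_0=\prod_i(1+x\tau_i)$. By Cauchy–Schwarz and the orthonormality of products of signs under $U_0$,
$$\|U_\nu\|_1^2\le\sum_{j=J}^{2N}\binom{2N}j\Big(\int x^j\,d\nu\Big)^2\le\sum_{j\ge J}\Big(\frac{2eNh^2}J\Big)^j\le\sum_{j\ge J}4^{-j}\le4^{1-J}.$$

If $J>2N$, the first sum is empty and $\mathbb P_+=\mathbb P_-$. Otherwise $\ell+\log_+(1/s)<N$, which forces $\ell\ge\log(e+\kappa)$. In that case
$$K\min\{1,n\sigma^2\}\le\kappa\max\{1,1/s\}\le e^{J/100}.$$
The divergence between the $K$-fold products is then at most $K\chi^2\le8\cdot2^{-J}e^{J/100}\le1/2$, since $J\ge100$.

**Conclusion.** Apply Le Cam's bound with targets $\pm D/2$. It gives $D^2/8\le2\mathcal R'+2/K$. If $D^2\ge32/K$, then $\mathcal R'\ge D^2/32$. Otherwise, since $s\le e^\Lambda$,
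$$\frac1\kappa\ge\frac1{Ks}\ge\frac{D^2e^{-\Lambda}}{32},$$
and (10) with $D\le1$ gives $\mathcal R'\ge cD^2e^{-\Lambda}$. In both cases (11) yields $\mathcal R'\ge ce^{-C\Lambda}$. Together with (10), this proves the bound.

For the last claim of the theorem, take $\mathcal X=\{1,\dots,m\}^K$. Given the label, let the coordinates be independent, with coordinate $k$ governed by $M_{x_k}$. Let $f_k$ read coordinate $k$. All nodes now have the same class-conditional distributions, and the predictor outputs have the joint law analyzed above. ∎

**Lemma 4 (Moment Matching).** *Let $h\ge2\sigma$ and $J\ge1$. For either choice of $S$, with its corresponding $\alpha$, there is a signed measure $\nu$ on $S$ of total variation $1$ that annihilates polynomials of degree below $J$ and satisfies*
$$\int\frac\sigma x\,d\nu\ge\frac14\exp\big(-7J(\sigma/h)^{2\alpha}\big).$$

*Proof.* By the Hahn–Banach and Riesz theorems, we can make the integral equal to the uniform distance on $S$ from $\sigma/x$ to the polynomials of degree below $J$. Chebyshev's formula for approximating a simple pole (see Achieser, 1956) states that, for $0<a<a'$ and every integer $d\ge0$,
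$$\min_{\deg P\le d}\ \max_{a\le x\le a'}\Big|\frac ax-P(x)\Big|=\frac{a'-a}{2a'}\left(\frac{\sqrt{a'}-\sqrt a}{\sqrt{a'}+\sqrt a}\right)^d .$$
For $a'\ge2a$, the right side is at least $\frac14\exp(-7d\sqrt{a/a'})$. Taking $[a,a']=[\sigma,h]$ settles the case $\alpha=1/4$.

On the symmetric set, replacing a polynomial by its odd part $xR(x^2)$ does not increase the error. For $x\ge\sigma$,
$$\Big|\frac\sigma x-xR(x^2)\Big|\ge\Big|\frac{\sigma^2}{x^2}-\sigma R(x^2)\Big| .$$
Taking $[a,a']=[\sigma^2,h^2]$ and $d=J$ settles the case $\alpha=1/2$. ∎

## Appendix D. Proofs of Proposition 1 and the Corollaries

**Proof of Proposition 1.** Use (9) with $x=\sigma$, and give every node the test label distribution $(1-t,t,0,\dots,0)$. Let $\tau=\frac18\min\{1,1/(\sigma\sqrt n)\}$ and consider $t\in\{0,\tau,2\tau\}$.

The probability $\pi_t$ of either test outcome is at least $1/4$, and it is affine in $t$ with slope $\pm\sigma$. Hence
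$$\pi_0\pi_{2\tau}=\pi_\tau^2-\sigma^2\tau^2\ge(1-16\sigma^2\tau^2)\,\pi_\tau^2 .$$
Since $16n\sigma^2\tau^2\le1/4$, the $n$-fold products satisfy $(\pi_\tau^{\otimes n})^2\le\frac43\pi_0^{\otimes n}\pi_{2\tau}^{\otimes n}$ pointwise. The law of the labeled data does not depend on $t$.

Let $\psi(t)=K^{-1}\sum_k\mathbb E_t\check q_k(2)$, which we may assume is finite. By nonnegativity and Cauchy–Schwarz, first within each node and then across nodes,
$$\psi(\tau)^2\le\tfrac43\,\psi(0)\,\psi(2\tau).$$
If $|\psi(t)-t|\le\tau/10$ at all three points, this would give $0.81\tau^2\le0.28\tau^2$. So the bias exceeds $\tau/10$ at one of them, and the risk there is at least $\tau^2/100$. ∎

**Proof of Corollary 1.** (a) Let $\varepsilon=2\,\mathcal E(\lfloor n/b\rfloor,\lfloor N/b\rfloor)^{1/2}$. By Markov's inequality, each aggregate is within $\varepsilon$ of $\bar q$ with probability at least $3/4$. The aggregates are independent. By Hoeffding's inequality, more than half are within $\varepsilon$ with probability at least $1-e^{-b/8}\ge1-\delta$.

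On this event, the selected ball has radius at most $2\varepsilon$ and contains an aggregate within $\varepsilon$ of $\bar q$. Its center is therefore within $3\varepsilon$ of $\bar q$. Now apply (1).

(b) Fix a node. Calibration gives $\mathbb E_{\rm tr}[f^\star e_Y^\top]=\mathbb E_{\rm tr}[f^\star f^{\star\top}]\succeq\mu I$. The matrix $M\,\mathrm{diag}(p)=\mathbb E_{\rm tr}[fe_Y^\top]$ is within $\mu/2$ of this in operator norm. So the singular values of $M$ are at least $\mu/(2p_{\max})$.

Next, $\mu\le\mathbb E_{\rm tr}f_i^\star=p(i)$ for each $i$. Hence
$$p_{\min}\sum_yM_{iy}\le\mathbb E_{\rm tr}f_i\le p(i)+\mu/2\le2p_{\max}.$$
This verifies Assumption 1.

The condition on $N$ ensures that each block has $s\ge C'\log(eK\rho)$, with $C'$ as large as we need. For such $s$,
$$e^{-c\Lambda}\le e^{-cs}\le\frac C{K\rho s}=\frac C{K\sigma^2\lfloor N/b\rfloor}.$$
Substituting in (a) gives (3). ∎

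**Proof of Corollary 2.** We may evaluate $s$, $\kappa$ and $\ell$ at $\rho=1$, which changes only the constants.

(a) If $s\ge C\log\kappa$, then $e^{-c\Lambda}\le e^{-cs}\le1/\kappa$, and both theorems give the order $1/\kappa$. If $s\le\varepsilon\log\kappa$ with $\varepsilon\le1$, then $\ell\le2\log\kappa$ and $\Lambda\le2\varepsilon^{1/4}\log\kappa$. For small $\varepsilon$, Theorem 2 gives $\mathcal R\ge c\kappa^{-1/2}$.

(b) By the two theorems, $\mathcal R\to0$ if and only if $\kappa\to\infty$ and $\Lambda\to\infty$. Put $\ell_0=\min\{N,\log(e+\kappa)\}\ge1$. Since $\Lambda=\max\{s,\ s^\alpha\ell_0^{1-\alpha}\}$, it diverges exactly when $s^\alpha\ell_0^{1-\alpha}$ does. Substituting $\alpha=1/2$ and $\alpha=1/4$ gives the stated conditions. ∎
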